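# Sharp bounds on the conservatism of gain and passivity multipliers for systems under aperiodic sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear state-feedback loop with aperiodic sampling can be analyzed by isolating a delay operator and describing it through its gain and its passivity. We determine how much a stability test with quadratic storage function loses by using these two properties instead of all hard static integral quadratic constraints of the operator. In discrete time, if $g$ is the largest sampling bound certified by gain and passivity, then no static multiplier certifies more than $4g+1$, or more than $2g$ for a single-input system. The bounds hold in every state dimension, both for a known model and for a data-driven test with a common storage function and multiplier. For every $g\ge1$, they are attained by second-order systems whose true maximum sampling interval is certified by a static multiplier. In continuous time, the sharp factors are 4 and 2. In a standard example, an explicit static multiplier raises the certified bound from 136 to 168, the true value being at most 172.

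## I. Introduction

Packet losses and event-based transmission lead to feedback loops whose sampling intervals vary arbitrarily below a known bound. The largest bound that preserves stability is the maximum sampling interval (MSI), and many methods for estimating it are available [1]. Switched-system conditions such as those of [2] can be very accurate, but they grow with the sampling bound. The robust input/output approach gives a linear matrix inequality (LMI) of fixed size. It treats the sampling error as the output of a delay operator, which is described by integral quadratic constraints (IQCs).

In continuous time, Mirkin [3] computed the gain of this operator and Fujioka [4] added its passivity. Uncertain plants and asynchronous links were treated in [5], [6]. For discrete time, Wildhagen et al. bounded the gain in [7] and derived model-based and data-driven tests. In [8], Wildhagen, Berberich, Hirche and Allgöwer found the exact gain and the exact input-feedforward passivity index.

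The examples of [8] show that one additional IQC can have very different effects. In the first, passivity does not change the MSI estimate. In the second, it turns a finite estimate into an infinite one. This raises a question: could a third static IQC, so far overlooked, again improve the estimate without bound? To the best of our knowledge, the works above do not quantify what their multipliers leave out, and no such bound is available elsewhere.

In this paper, we show that the answer is no, and we find the largest possible improvement exactly. If gain and passivity yield the estimate $g$, then the same test with all valid static multipliers yields at most $4g+1$, and at most $2g$ for a single input. Both values are attained for every $g\ge1$. We also obtain the sharp factors 4 and 2 for the continuous-time multipliers of [4]. The comparison concerns static multipliers only. It does not bound the distance to the true MSI, which can be infinite.

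The proofs use several known tools. The upper bounds combine the generalized KYP lemma [9] with a property of the numerical range of the discrete integrator. The numerical range of the continuous integrator is classical [10], and the constrained dilation theorem of Choi and Li [11] is an operator-theoretic relative of the case of [9] that we need. The extremal systems are built from the discrete Wirtinger and isoperimetric inequalities (cf. [12]) and a completion argument of Parrott's type [13].

Section II defines the two MSI estimates. Section III compares the underlying multiplier classes, and Section IV derives the sharp bounds. Section V contains two examples. The longer proofs are collected in the Appendix.

*Notation:* We write $\mathbb N=\{1,2,\dots\}$, $j$ for the imaginary unit, $|x|$ for the Euclidean norm, and $|x|_P^2=x^*Px$. A *multiplier* is a real symmetric matrix with $r\times r$ blocks, which we identify with a Hermitian form:
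$$\Pi=\begin{bmatrix}Q&Z\\Z^\top&R\end{bmatrix},\qquad \Pi(y,e)=\begin{bmatrix}y\\e\end{bmatrix}^*\Pi\begin{bmatrix}y\\e\end{bmatrix}.$$
A *path* of length $h$ is a sequence $e_0=0,e_1,\dots,e_h$ in $\mathbb R^r$, with increments $y_t=e_{t+1}-e_t$. It is *closed* if $e_h=0$.

## II. Setup and Problem Statement

Consider the closed loop
$$x(t+1)=Ax(t)+BKx(t_k),\qquad t_k\le t<t_{k+1},\tag{1}$$
where $x(t)\in\mathbb R^n$, $t_0=0$ and $1\le t_{k+1}-t_k\le h$. We assume that $K\in\mathbb R^{m\times n}$ has full row rank. Any nonzero gain can be brought to this form by absorbing a left factor into $B$. The matrix $[A\ B]$ belongs to a nonempty compact set $\Sigma$, which is a singleton if the model is known.

Let $e(t)=x(t_k)-x(t)$ and $y(t)=x(t)-x(t+1)$. These signals are linked by the delay operator
$$e(t)=(\Delta y)(t)=\sum_{i=t_k}^{t-1}y(i),\qquad t_k\le t<t_{k+1}.$$

**Definition 1.** The class $\mathbf M_h^r$ consists of all multipliers such that
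$$\sum_{t=0}^{h-1}\Pi(y_t,e_t)\ge0\quad\text{for every path of length }h.\tag{2}$$

Prepending zeros to a path shows that $\mathbf M^r_{h+1}\subseteq\mathbf M^r_h$, and that (2) implies $Q\succeq0$. Hence $\mathbf M_h^n$ contains exactly the hard static IQCs of $\Delta$, that is, the multipliers with $\sum_{t=0}^T\Pi(y(t),(\Delta y)(t))\ge0$ for all $y$, all $T$ and all admissible sampling sequences. Inequality (2) extends to complex paths by adding the real and imaginary parts.

Let $\gamma_h$ be the worst-case $\ell_2$ gain of $\Delta$. The gain and passivity multipliers of [8] are
$$\begin{bmatrix}\gamma_h^2\mathcal X+\mathcal Y&\mathcal Y\\\mathcal Y&-\mathcal X\end{bmatrix},\qquad\mathcal X\succ0,\quad\mathcal Y\succeq0.$$
We denote this class by $\mathbf G_h^r$. The associated form is
$$\gamma_h^2|y|_{\mathcal X}^2-|e|_{\mathcal X}^2+|e+y|_{\mathcal Y}^2-|e|_{\mathcal Y}^2.\tag{3}$$
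Its last two terms telescope along a path, so $\mathbf G_h^r\subseteq\mathbf M_h^r$.

We say that $\Pi\in\mathbf M_h^n$ *certifies* $h$ if there is $\mathcal S\succ0$ such that
$$|x^+|_{\mathcal S}^2-|x|_{\mathcal S}^2+\Pi(x-x^+,e)<0,\qquad x^+=Ax+BK(x+e),\tag{4}$$
for all $(x,e)\ne0$ and all $[A\ B]\in\Sigma$. Summing (4) along trajectories proves asymptotic stability of (1). For a known model and $\Pi\in\mathbf G_h^n$, condition (4) is the LMI of [8, Theorem 1].

We compare the following suprema, with $\sup\emptyset=0$:

- $h_{\rm gp}$, over all $h$ certified by a multiplier in $\mathbf G_h^n$;
- $h_{\rm st}$, over all $h$ certified by a multiplier in $\mathbf M_h^n$;
- $h_{\rm true}$, over all $h$ for which (1) is asymptotically stable for all admissible sampling sequences and all plants in $\Sigma$.

Each of these properties is inherited by smaller $h$, and $h_{\rm gp}\le h_{\rm st}\le h_{\rm true}$. Since (2) is an LMI in $\Pi$, certification by $\mathbf M_h^n$ is a semidefinite program, whose size grows with $h$. Our problem is to find the largest value of $h_{\rm st}$ compatible with a given value of $h_{\rm gp}$.

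## III. Comparison of the Multiplier Classes

### A. Main idea

Replacing $\Delta$ by a complex number $\delta$ turns a multiplier into the matrix
$$H_\Pi(\delta)=Q+\delta Z+\bar\delta Z^\top+|\delta|^2R.$$
Gain and passivity correspond to the constraints $|\delta|\le\gamma_h$ and $1+2\operatorname{Re}\delta\ge0$. The curved boundary of this region is $\Lambda(\gamma_h,1)$, where
$$\Lambda(\gamma,b)=\{\delta\in\mathbb C:\ |\delta|=\gamma,\ b+2\operatorname{Re}\delta\ge0\}.$$
We show that a multiplier with $R\preceq0$ which is valid for length $4h-2$ is nonnegative on this arc. The following result then places a gain and passivity multiplier below it, with no loss that depends on the dimension.

**Lemma 1** (generalized KYP lemma [9]). *Let $0\le b<2\gamma$. If $H_\Pi(\delta)\succ0$ for all $\delta\in\Lambda(\gamma,b)$, then there are real symmetric matrices $\mathcal X$ and $\mathcal Y$, with $\mathcal Y\succ0$, such that*
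$$\begin{bmatrix}\gamma^2\mathcal X+b\mathcal Y&\mathcal Y\\\mathcal Y&-\mathcal X\end{bmatrix}\prec\Pi .$$

This is the result of [9] for a circular arc, state matrix $0$ and input matrix $I$. It provides Hermitian matrices, whose real parts can be used because $\Pi$ is real.

### B. Domination by gain and passivity

By [8, Lemma 2], $\gamma_1=0$, and for $h\ge2$ the number $\gamma_h^2$ is the largest eigenvalue of $[\min(i,l)]_{i,l=1}^{h-1}$. This eigenvalue is classical. The inverse matrix is tridiagonal, with off-diagonal entries $-1$ and diagonal $(2,\dots,2,1)$, and it has the positive eigenvector $(\sin\frac{i\pi}{2h-1})_i$. Hence
$$\gamma_h=\frac1{2\sin\frac{\pi}{4h-2}},\qquad h\ge2.\tag{5}$$

**Lemma 2.** *Let $h\ge2$ and $R\preceq0$. Suppose that*

*(i) $\Pi\in\mathbf M^r_{4h-2}$, or*

*(ii) $\Pi\in\mathbf M^r_{2h-1}$ and $Z=Z^\top$.*

*Then $H_\Pi(\delta)\succeq0$ for all $\delta\in\Lambda(\gamma_h,1)$.*

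The proof is given in Appendix A. The two lengths have a simple origin. In case (i), the ends of the arc are produced by a path that traverses a regular polygon with $4h-2$ sides. In case (ii), only $\operatorname{Re}\delta$ matters, and half a period of a sine wave suffices.

**Theorem 1.** *Let $h\in\mathbb N$, let $R\preceq0$, and suppose (i) or (ii) holds. For every $\varepsilon>0$, there is $\Pi'\in\mathbf G_h^r$ with $\Pi'\prec\Pi+\varepsilon I$.*

*Proof.* For $h\ge2$, Lemma 2 allows us to apply Lemma 1 to $\Pi+\varepsilon\operatorname{diag}(I,0)$ with $\gamma=\gamma_h$ and $b=1$. The lower right block of the resulting inequality gives $\mathcal X\succ-R\succeq0$. For $h=1$, we have $\gamma_1=0$ and $Q+\varepsilon I\succ0$, so $\mathcal Y=0$ and a sufficiently large $\mathcal X$ will do. ∎

## IV. Bounds on the MSI Estimates

### A. Model-based and robust

The error enters the plant only through $w=Ke$. This suggests a test with a multiplier $\hat\Pi$ whose blocks are $m\times m$:
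$$|x^+|_{\mathcal S}^2-|x|_{\mathcal S}^2+\hat\Pi(K(x-x^+),w)<0,\qquad x^+=Ax+B(Kx+w),\tag{6}$$
for all $(x,w)\ne0$ and all $[A\ B]\in\Sigma$. This reduction loses nothing.

**Lemma 3.** *Fix $\mathcal S\succ0$ and $h\in\mathbb N$.*

*(a) If $\Pi\in\mathbf M_h^n$ satisfies (4), or $\hat\Pi\in\mathbf M_h^m$ satisfies (6), then its lower right block is negative definite.*

*(b) If some $\Pi\in\mathbf M_h^n$ satisfies (4), then some $\hat\Pi\in\mathbf M_h^m$ satisfies (6).*

*(c) If some $\hat\Pi\in\mathbf M_h^m$ satisfies (6), then some $\Pi\in\mathbf M_h^n$ satisfies (4). The same holds with $\mathbf G$ in place of $\mathbf M$.*

The proof is given in Appendix B. We can now state the main result.

**Theorem 2.** *For every $n$, every $K$ and every nonempty compact $\Sigma$,*
$$h_{\rm st}\le4h_{\rm gp}+1,\qquad\text{and}\qquad h_{\rm st}\le2h_{\rm gp}\quad\text{if }m=1.\tag{7}$$
*In particular, $h_{\rm st}=\infty$ if and only if $h_{\rm gp}=\infty$.*

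*Proof.* Suppose $h_{\rm gp}<\infty$ and set $h=h_{\rm gp}+1$. If $\Pi\in\mathbf M_{4h-2}^n$ satisfies (4), then $R\prec0$ by Lemma 3(a). By strictness and compactness, $\Pi+\varepsilon I$ satisfies (4) for some $\varepsilon>0$. So does the multiplier $\Pi'\in\mathbf G_h^n$ from Theorem 1, contradicting $h>h_{\rm gp}$. Thus $h_{\rm st}\le4h-3$.

Now let $m=1$ and suppose that $\Pi\in\mathbf M^n_{2h-1}$ satisfies (4). Lemma 3(a),(b) gives $\hat\Pi\in\mathbf M^1_{2h-1}$ which satisfies (6) and has a negative lower right entry. Its blocks are scalars, so case (ii) of Theorem 1 applies. As before, some multiplier in $\mathbf G_h^1$ satisfies (6), and Lemma 3(c) contradicts $h>h_{\rm gp}$. Thus $h_{\rm st}\le2h-2$. ∎

Neither bound can be lowered, for any positive finite value of $h_{\rm gp}$.

**Theorem 3.** *Let $g\in\mathbb N$, let $A\in\mathbb R^{2\times2}$ be the rotation by $\pi/(2g+1)$, and let $\Sigma=\{[A\ B]\}$.*

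*(a) For all $B$ and $K$, we have $h_{\rm gp}\le g$.*

*(b) There are $B,K$ with $m=1$ such that $h_{\rm gp}=g$ and $h_{\rm st}=h_{\rm true}=2g$.*

*(c) There are $B,K$ with $m=2$ such that $h_{\rm gp}=g$ and $h_{\rm st}=h_{\rm true}=4g+1$.*

The proof is given in Appendix C. By part (a), the loss on these plants cannot be repaired by redesigning the controller.

*Remark 1.* By case (ii) of Theorem 1, multipliers with $Z=Z^\top$ certify at most $2h_{\rm gp}$ for any number of inputs. Going further requires a skew-symmetric part of $Z$. Such a term measures the signed area swept by the sampling error, which explains why a second input matters.

### B. Data-driven

In [8], a noisy state-input trajectory and a quadratic noise bound determine a symmetric matrix $P_{AB}$ and the set of consistent plants
$$\Sigma_{AB}=\left\{M=[A\ B]:\ \begin{bmatrix}M^\top\\I\end{bmatrix}^\top P_{AB}\begin{bmatrix}M^\top\\I\end{bmatrix}\succeq0\right\},\qquad P_{AB}=\begin{bmatrix}Q_{AB}&S_{AB}\\S_{AB}^\top&R_{AB}\end{bmatrix}.$$

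**Assumption 1.** $\Sigma_{AB}$ is nonempty, $P_{AB}$ is invertible, and $Q_{AB}\prec0$.

This follows from Assumptions 1–3 of [8]. There, $Q_{AB}\prec0$ whenever the stacked state-input data matrix has full row rank, and a left null vector of that matrix would make $P_{AB}$ singular.

With $\zeta=(x,K(x+e))$, the LMI of [8, Theorem 2] requires
$$|x^+|_{\mathcal S}^2-|x|_{\mathcal S}^2+\Pi(x-x^+,e)-\begin{bmatrix}\zeta\\-x^+\end{bmatrix}^\top P_{AB}^{-1}\begin{bmatrix}\zeta\\-x^+\end{bmatrix}<0\tag{8}$$
for all $(x,e,x^+)\ne0$, where $\mathcal S\succ0$ and $\Pi\in\mathbf G_h^n$.

**Corollary 1.** *Under Assumption 1, the bounds (7) hold when $h_{\rm gp}$ and $h_{\rm st}$ are defined by (8) instead of (4).*

*Proof.* Put $\hat M=-S_{AB}^\top Q_{AB}^{-1}$ and $\Gamma=R_{AB}-S_{AB}^\top Q_{AB}^{-1}S_{AB}$. Assumption 1 gives $\Gamma\succ0$ and
$$\Sigma_{AB}=\{\hat M+\Gamma^{1/2}\Xi(-Q_{AB})^{-1/2}:\ \|\Xi\|_2\le1\},$$
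which is compact. The last term of (8), including its sign, equals
$$\sigma=|\zeta|^2_{-Q_{AB}^{-1}}-|x^+-\hat M\zeta|^2_{\Gamma^{-1}}.$$
Thus $\sigma\ge0$ exactly when $x^+=M\zeta$ for some $M\in\Sigma_{AB}$, and $\sigma$ is positive somewhere. By the strict S-lemma [14], a quadratic form is negative on $\{\sigma\ge0\}\setminus\{0\}$ if and only if adding $\tau\sigma$ makes it negative definite for some $\tau>0$. Up to a scaling of $(\mathcal S,\Pi)$, condition (8) is therefore equivalent to (4) on $\Sigma_{AB}$. Theorem 2 applies. ∎

### C. Continuous time

For $\dot x=Ax+BK(x+e)$ and real $h>0$, condition (2) becomes $\int_0^h\Pi(\dot e,e)\,dt\ge0$ for all $e$ with $e(0)=0$ and $\dot e\in L_2$. The multipliers of [4] replace (3) by
$$(2h/\pi)^2|y|_{\mathcal X}^2-|e|_{\mathcal X}^2+2y^\top\mathcal Ye,$$
and (4) becomes $2x^\top\mathcal S\dot x+\Pi(-\dot x,e)<0$. Define $h_{\rm gp}$ and $h_{\rm st}$ as the corresponding suprema.

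**Theorem 4.** *In continuous time, $h_{\rm st}\le4h_{\rm gp}$, and $h_{\rm st}\le2h_{\rm gp}$ if $m=1$. Neither constant can be decreased.*

The proof is given in Appendix D.

## V. Examples

### A. Numerical analysis: example from [8]

Consider
$$A=\begin{bmatrix}1&0.01\\0&0.999\end{bmatrix},\quad B=\begin{bmatrix}5\cdot10^{-6}\\10^{-3}\end{bmatrix},\quad K=-\begin{bmatrix}3.75&11.5\end{bmatrix}.$$
The value reported in [8] is $h_{\rm gp}=136$, with or without passivity. We show that $h_{\rm st}\ge168$ by using in (6) the multiplier
$$\hat\Pi(y,e)=236500\,y^2-(e+400y)^2=\rho y^2-e^2-400\big((e+y)^2-e^2\big),\qquad\rho=76900.$$
The passivity term has a *negative* weight here, which (3) does not permit. The decimals below are rounded values of closed-form expressions.

*Validity.* For $h=168$, the sum (2) is a quadratic form in $(e_1,\dots,e_h)$ whose matrix $T$ is tridiagonal with negative off-diagonal entries. Let $\omega=2\arcsin\frac1{2\sqrt\rho}$ and $s_t=\sin\omega t>0$. Then $(Ts)_t=0$ for $t<h$, and
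$$(Ts)_h/s_h=\tfrac12+\rho\sin\omega\cot(h\omega)-400\approx0.8>0.$$
Scaling by $\operatorname{diag}(s)$ makes $T$ diagonally dominant. Hence $\hat\Pi\in\mathbf M^1_{168}$.

*Feasibility.* The matrix $A+BK$ is Schur. By the KYP lemma, (6) is feasible if $\hat\Pi(G(z),1)<0$ on the unit circle, where $G(z)=(1-z)K(zI-A-BK)^{-1}B$. This holds at $z=1$. At the other points, write $1/(z-1)=-\frac12+j\mu u$ with $u\in\mathbb R$. A partial fraction expansion gives
$$\frac1{G(z)}+400=\alpha+j\mu u+\frac{\beta}{1+ju},\qquad\alpha\approx426.153,\quad\beta\approx60.260,\quad\mu\approx306.513.$$
The squared modulus of this expression is
$$(\alpha+\beta)^2+u^2\Big(\mu^2-\frac{\beta(2\alpha+\beta+2\mu)}{1+u^2}\Big)\ge(\alpha+\beta)^2>236500,$$
because $\mu^2>93900$ and $\beta(2\alpha+\beta+2\mu)<92000$. This is the required inequality.

*Upper bound.* Let $\Phi_h=A^h+\sum_{i<h}A^iBK$. Then
$$\frac{\det(I+\Phi_h)}{\det(I+A^h)}=1-0.018759375\,h+26\,\frac{1-0.999^h}{1+0.999^h},$$
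which is approximately $-8\cdot10^{-4}$ at $h=173$. So $\Phi_{173}$ has an eigenvalue below $-1$, and
$$168\le h_{\rm st}\le h_{\rm true}\le172.$$
Most of the conservatism in this example is thus due to the choice of static multipliers.

### B. Limits of static multipliers: a scalar system

Let $A=\frac12$, $B=-\frac14$ and $K=1$. Then $|\Phi_h|=|\frac32 2^{-h}-\frac12|\le\frac12$ for all $h\in\mathbb N$, so $h_{\rm true}=\infty$. At $(x,e)=(1,5)$, condition (4) reads $\Pi(2,5)<0$. However, the path $e_t=t$ shows that $H_\Pi(5/2)\ge0$ for every $\Pi\in\mathbf M_6^1$ with $R\le0$. Hence $h_{\rm st}\le5$, and $h_{\rm st}$ cannot be replaced by $h_{\rm true}$ in Theorem 2.

## Appendix

### A. Proof of Lemma 2

Let $\Pi\in\mathbf M_N^r$, and let $D$ be the $N\times N$ matrix with ones strictly below the diagonal and zeros elsewhere. For a unit vector $v\in\mathbb C^N$, put $\nu=v^*Dv$. Applying (2) to $y_t=v_t\xi$, with $\xi\in\mathbb C^r$ arbitrary, gives
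$$Q+\nu Z+\bar\nu Z^\top+|Dv|^2R\succeq0.\tag{9}$$
Since $|Dv|\ge|\nu|$ and $R\preceq0$, it follows that $H_\Pi(\nu)\succeq0$. For $s\in[0,1]$, we then have
$$H_\Pi(s\nu)=sH_\Pi(\nu)+(1-s)Q-s(1-s)|\nu|^2R\succeq0.\tag{10}$$
Moreover, $D+D^\top+I$ is the all-ones matrix, so
$$1+2\operatorname{Re}\nu=\Big|\sum_tv_t\Big|^2\ge0.\tag{11}$$

*Case (i).* Let $N=4h-2\ge6$, so that $\gamma_h=1/(2\sin\frac\pi N)$. For $|\theta|\le2\pi/N$, take $z=e^{j\theta}$ and $v_t=z^{-t}/\sqrt N$, $t=0,\dots,N-1$. The resulting curve $\nu(\theta)$ is continuous and satisfies $\nu(-\theta)=\overline{\nu(\theta)}$. For $\theta>0$, summing the geometric series gives
$$\nu(\theta)=\frac z{1-z}\,(1-ae^{j\varphi}),\qquad a=\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\ge0,\quad\varphi=\frac{(N-1)\theta}2\in(0,\pi).$$

We claim that $|\nu(\theta)|\ge\gamma_h$. If $\varphi\ge\pi/2$, then $|1-ae^{j\varphi}|\ge1$, and so
$$|\nu(\theta)|\ge\frac1{2\sin(\theta/2)}\ge\gamma_h.$$
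If $\varphi\le\pi/2$, then $|1-ae^{j\varphi}|\ge\sin\varphi\ge2\varphi/\pi$ and $|1-z|\le\theta$. Therefore
$$|\nu(\theta)|\ge\frac{N-1}\pi\ge\frac N4\ge\gamma_h,$$
where we used $N\ge6$ and $\sin\frac\pi N\ge\frac2N$. Symmetry and continuity give the claim for $\theta\le0$.

At $\theta=2\pi/N$, we have $a=0$. Hence
$$\nu(\pm2\pi/N)=-\tfrac12\pm\tfrac j2\cot\tfrac\pi N,$$
and these are exactly the endpoints of $\Lambda(\gamma_h,1)$. By (11) and $|\nu|\ge\gamma_h\ge1$, the curve avoids $(-\infty,0]$. Its principal argument is thus continuous and takes every value that occurs on the arc. Each point of the arc consequently equals $s\nu(\theta)$ for some $\theta$ and some $s\in(0,1]$. Now (10) proves the assertion.

*Case (ii).* Let $N=2h-1$. On the arc, $H_\Pi(\delta)=Q+2cZ+\gamma_h^2R$ with $c=\operatorname{Re}\delta\in[-\frac12,\gamma_h]$. Bounding the largest eigenvalue by the trace gives $\gamma_h^2\le h(h-1)/2\le(h-1)^2$. The matrix $Q+2cZ+\gamma_h^2R$ is affine in $c$, so it suffices to show that it is positive semidefinite at $c=-\frac12$ and $c=h-1$.

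For the first value, let $v$ be the normalized increment vector of the closed path $\sin(\pi t/N)$. Then $\nu=-\frac12$ by (11), and $|Dv|^2=1/(4\sin^2\frac\pi{2N})=\gamma_h^2$. Thus (9) is the required inequality. For the second value, take $v_t=1/\sqrt N$. Then $\nu=h-1$ and $|Dv|\ge h-1\ge\gamma_h$, so (9) and $R\preceq0$ give the result. ∎

### B. Proof of Lemma 3

(a) Fix a plant in $\Sigma$. Setting $e=0$ in (4) and using $Q\succeq0$ shows that $A+BK$ is Schur. For $e\ne0$, choose $x=(I-A-BK)^{-1}BKe$. Then $x^+=x$, and (4) gives $e^\top Re<0$. For (6), replace $Ke$ by $w$.

(b) After adding $\varepsilon\operatorname{diag}(I,0)$ to $\Pi$, we may assume $Q\succ0$. Define
$$\psi(y,w)=\max_{e:\,Ke=w}\Pi(y,e),\qquad\hat\Pi(\eta,w)=\min_{y:\,Ky=\eta}\psi(y,w).$$
The constraint sets are nonempty since $K$ has full row rank. Because $R\prec0$, the maximum is attained and $\psi$ is a quadratic form. Because $\psi(y,0)\ge y^\top Qy$, this form is strictly convex in $y$. So the minimum is attained, and $\hat\Pi$ is a quadratic form as well.

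Given a plant and $(x,w)\ne0$, let $x^+$ be as in (6), put $y=x-x^+$, and let $e$ attain $\psi(y,w)$. Then $(x,e)\ne0$, the vectors $x^+$ in (4) and (6) agree, and $\hat\Pi(Ky,w)\le\Pi(y,e)$. Hence (4) implies (6).

It remains to show that $\hat\Pi\in\mathbf M_h^m$. Take a path $w_t$ in $\mathbb R^m$ with increments $\eta_t$. Let $y_t$ attain the minimum defining $\hat\Pi(\eta_t,w_t)$, and put $e_t=\sum_{i<t}y_i$. Then $Ke_t=w_t$, so
$$\sum_{t<h}\hat\Pi(\eta_t,w_t)=\sum_{t<h}\psi(y_t,w_t)\ge\sum_{t<h}\Pi(y_t,e_t)\ge0.$$

(c) Set
$$\Pi(y,e)=\hat\Pi(Ky,Ke)+\varepsilon(\gamma_h^2|y|^2-|e|^2).$$
For $\varepsilon>0$, this lies in $\mathbf M_h^n$, and in $\mathbf G_h^n$ if $\hat\Pi\in\mathbf G_h^m$. By compactness, there are $c,C>0$ such that the left side of (6) is at most $-c(|x|^2+|w|^2)$ and $|x-x^+|^2\le C(|x|^2+|w|^2)$. Thus (4) holds whenever $\varepsilon\gamma_h^2C<c$. ∎

### C. Proof of Theorem 3

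Write $\theta=\pi/(2g+1)$ and $A=\cos\theta\,I+\sin\theta\,\Omega$, where $\Omega$ is the rotation by $\pi/2$. By (5),
$$|1-e^{j\theta}|=2\sin(\theta/2)=1/\gamma_{g+1}.$$

*Step 1: upper bounds.* Let $Av=e^{j\theta}v$ with $v\neq0$. Condition (4) extends to complex vectors. For $(x,e)=(v,-v)$, we obtain $x^+=e^{j\theta}v$ and $y=(1-e^{j\theta})v$. The storage difference vanishes, and so does the form (3) with $h=g+1$. Thus (4) fails for every multiplier in $\mathbf G^2_{g+1}$, which proves (a).

Next, $A^{4g+2}=I$ and $\sum_{i<4g+2}A^i=0$. Sampling with period $4g+2$ therefore returns every state to itself, so $h_{\rm true}\le4g+1$. If $m=1$, choose $0\ne x\in\ker K$. Since $A^{2g+1}=-I$, sampling with period $2g+1$ maps $x$ to $-x$, so $h_{\rm true}\le2g$.

It now suffices to find $B,K$ for which (6) holds with $\hat\Pi\in\mathbf M_N^m$, where $N=2g$ for $m=1$ and $N=4g+1$ for $m=2$. Lemma 3(c) then gives $h_{\rm st}=h_{\rm true}=N$, and (7) forces $h_{\rm gp}\ge g$.

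*Step 2: the multipliers.* For $m=1$, take $K=[1\ 0]$ and
$$\Pi_0(y,e)=\rho y^2-e^2,\qquad\frac1{4\sin^2\frac\pi{2N}}<\rho<\frac1{4\sin^2\frac\theta2}.$$
The interval is nonempty because $\theta<\pi/N$. Closed paths satisfy the discrete Wirtinger inequality $\sum y_t^2\ge4\sin^2(\frac\pi{2N})\sum e_t^2$ [12]. Hence $\sum\Pi_0(y_t,e_t)$ is positive definite on closed paths.

For $m=2$, take $K=I$ and
$$\Pi_0(y,e)=\kappa|y|^2-2y^\top\Omega e-\varepsilon|e|^2,\qquad\cot\frac\pi N<\kappa<\cot\frac\theta2.$$
This interval is nonempty because $\theta<2\pi/N$. Identify $\mathbb R^2$ with $\mathbb C$ and expand a closed path as $e_t=\sum_{l=0}^{N-1}c_l\exp(2\pi jlt/N)$. Then
$$2\sum_ty_t^\top\Omega e_t=2N\sum_l|c_l|^2\sin\frac{2\pi l}N,\qquad\sum_t|y_t|^2=4N\sum_l|c_l|^2\sin^2\frac{\pi l}N.$$
For $l\ne0$, the ratio of corresponding coefficients is $\cot\frac{\pi l}N\le\cot\frac\pi N$. So for small $\varepsilon>0$, the sum $\sum\Pi_0(y_t,e_t)$ is again positive definite on closed paths.

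In both cases, put
$$\hat\Pi(y,e)=\Pi_0(y,e)+c\,(|e+y|^2-|e|^2).$$
The added term contributes $c|e_N|^2$ to (2). Since the remaining form is positive definite on $\{e_N=0\}$, a Schur complement argument gives $\hat\Pi\in\mathbf M_N^m$ for large $c$. The blocks of $\hat\Pi$ satisfy $\hat Q\succeq0$ and $\hat R\prec0$.

*Step 3: the storage function.* Consider the quadratic form $q(x)=\hat\Pi(K(I-A)x,-Kx)$ on $\mathbb R^2$. Its part $c(|KAx|^2-|Kx|^2)$ has trace zero. Therefore
$$\operatorname{tr}q=\begin{cases}4\rho\sin^2\frac\theta2-1,&m=1,\\[2pt]8\sin^2\frac\theta2\,(\kappa-\cot\frac\theta2)-2\varepsilon,&m=2,\end{cases}$$
which is negative in both cases.

On the plane of traceless symmetric matrices, $\mathcal S\mapsto A^\top\mathcal SA$ is a rotation through an angle of size $2\theta$. Hence $\mathcal S\mapsto A^\top\mathcal SA-\mathcal S$ is invertible there, and we can choose $\mathcal S$ to cancel the traceless part of $q$. Adding a large multiple of $I$ makes $\mathcal S\succ0$ and does not change $A^\top\mathcal SA-\mathcal S$. With $c_0=-\frac12\operatorname{tr}q>0$, we obtain
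$$|Ax|_{\mathcal S}^2-|x|_{\mathcal S}^2+q(x)=-c_0|x|^2.\tag{12}$$

*Step 4: the input matrix.* For $\zeta=(x,u)$, define
$$\Theta(\zeta,x^+)=|x^+|_{\mathcal S}^2-|x|_{\mathcal S}^2+\hat\Pi(K(x-x^+),u-Kx).$$
With $T=\mathcal S+K^\top\hat QK\succ0$, completing the square yields matrices $F$ and $W=W^\top$ such that
$$\Theta(\zeta,x^+)=|x^+-F\zeta|_T^2-\zeta^\top W\zeta.$$
In the coordinates $(x,u-Kx)$, the form $\Theta(\zeta,(1-s)x)$ has the matrix
$$\begin{bmatrix}-2s\mathcal S+O(s^2)&O(s)\\O(s)&\hat R\end{bmatrix},$$
which is negative definite for small $s>0$. Consequently $W\succ0$.

Let $P$ be the $W$-orthogonal projection onto $\{u=0\}$. The matrix $F+([A\ 0]-F)P$ agrees with $[A\ 0]$ on that subspace, so it has the form $[A\ B]$. This defines $B$. For $\zeta\ne0$, we find
$$\begin{aligned}\Theta(\zeta,[A\ B]\zeta)&=|([A\ 0]-F)P\zeta|_T^2-|P\zeta|_W^2-|\zeta-P\zeta|_W^2\\&=\Theta(P\zeta,[A\ 0]P\zeta)-|\zeta-P\zeta|_W^2\\&=-c_0|P\zeta|^2-|\zeta-P\zeta|_W^2<0,\end{aligned}$$
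where the last equality is (12). This is (6) with $w=u-Kx$. ∎

### D. Proof of Theorem 4

*Upper bounds.* Valid multipliers again have $Q\succeq0$, as is seen by taking $\dot e$ constant on a short final subinterval and zero before it. Lemma 3 holds with $-\dot x$ in place of $x-x^+$. In part (a), $A+BK$ is now Hurwitz and one chooses $x$ such that $\dot x=0$. Parts (b) and (c) hold with integrals in place of sums and $2h/\pi$ in place of $\gamma_h$. It remains to prove the analogue of Theorem 1.

Let $\Pi$ be valid for length $4h$, with $R\preceq0$. Fix $l\ge2$, and put $N=4l-2$ and $d=2h/(2l-1)$. To a discrete path, associate the piecewise linear function with slope $y_t$ on $[td,(t+1)d]$. Its integral over this piece is
$$d\,\Pi\big(y_t,d(e_t+\tfrac12y_t)\big)+\tfrac{d^3}{12}\,y_t^\top Ry_t.$$
Since $R\preceq0$, the multiplier $\Pi_d(y,e)=\Pi(y,d(e+\frac12y))$ belongs to $\mathbf M^r_N$. Its lower right block is $d^2R$. Lemma 2 gives $H_\Pi(d(\delta+\frac12))\succeq0$ for all $\delta\in\Lambda(\gamma_l,1)$. As $l\to\infty$, we have $d\to0$ and $d\gamma_l\to2h/\pi$. Hence $H_\Pi\succeq0$ on the half circle $\Lambda(2h/\pi,0)$.

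If $Z=Z^\top$, the off-diagonal block of $\Pi_d$ is symmetric too. Taking $N=2l-1$ then gives the same conclusion from validity for length $2h$. In both cases, Lemma 1 with $b=0$ yields the analogue of Theorem 1. The bounds follow as in Theorem 2.

*Sharpness.* Take $A=\Omega$. Testing with $\Omega v=jv$ and $(x,e)=(v,-v)$ shows that $h_{\rm gp}\le\pi/2$ for all $B,K$. We show that a suitable $B$ permits any given $h<\pi$ if $m=1$, and any given $h<2\pi$ if $m=2$.

For $e(0)=e(h)=0$, Fourier expansion gives
$$\int_0^h|e|^2\le\frac{h^2}{\pi^2}\int_0^h|\dot e|^2,\qquad2\int_0^h\dot e^\top\Omega e\le\frac h\pi\int_0^h|\dot e|^2.$$
Use $K$ and $\Pi_0$ from Step 2 of Appendix C, now with $(h/\pi)^2<\rho<1$, or with $h/\pi<\kappa<2$ and $\varepsilon$ small. Then $\int\Pi_0(\dot e,e)$ is coercive on $\{e(0)=e(h)=0\}$. Splitting a general $e$ into such a function and $te(h)/h$ shows that $\hat\Pi(y,e)=\Pi_0(y,e)+2c\,y^\top e$ is valid for large $c$.

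The form $q(x)=\hat\Pi(-K\Omega x,-Kx)$ has trace $\rho-1$ or $2(\kappa-2-\varepsilon)$, respectively, which is negative. The map $\mathcal S\mapsto\Omega^\top\mathcal S+\mathcal S\Omega$ is invertible on traceless symmetric matrices and annihilates $I$. As in Step 3, there are $\mathcal S\succ0$ and $c_0>0$ with $2x^\top\mathcal S\Omega x+q(x)=-c_0|x|^2$.

Finally, consider
$$\Theta(\zeta,\dot x)=2x^\top\mathcal S\dot x+\tfrac{c_0}2|\dot x|^2+\hat\Pi(-K\dot x,u-Kx).$$
This form is strictly convex in $\dot x$. It is negative definite in $\zeta$ when $\dot x=-sx$ with small $s>0$, and it equals $-\frac{c_0}2|x|^2$ when $u=0$ and $\dot x=\Omega x$. These are the three properties used in Step 4, which therefore provides $B$ with $h_{\rm st}\ge h$. Letting $h\uparrow\pi$ or $h\uparrow2\pi$ shows that the constants 2 and 4 cannot be decreased. ∎
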